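# A Sharp Range Invariance Threshold for Frozen Derivative Regularization of Monotone Ill-posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations of a monotone $C^1$ operator $F$ on a real Hilbert space are needed to solve $F(x)=y$ with optimal order of accuracy, if the data have error $\delta$ and the derivative is computed only at the initial guess $x_0$. We assume that, for some $\theta\in(0,1]$, the range of $(F'(x)F'(x)^*)^{\theta/2}$ is independent of $x$, with uniformly equivalent norms, on a ball about the solution whose radius is five times a bound for the initial error. Neither the initial error nor the variation of $F'$ has to be small. We give an adaptive regularized projection method which, on suitable subspaces, attains the order $\delta^{p/(1+p)}$ under a Hölder source condition at $x_0$ of any order $p>0$. It needs $O(\ln\frac1\delta)$ evaluations if $\theta>\frac12$, polylogarithmically many if $\theta=\frac12$, and $O(\delta^{-(1-2\theta)/(1+p)})$ if $\theta<\frac12$. In the worst case over this class, with a sufficiently large equivalence constant, no deterministic method using only this derivative improves the first order or the last exponent.

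**Mathematics Subject Classification:** 65J20, 65J15, 47J06, 65Y20

**Keywords:** Nonlinear ill-posed problem, Monotone operator, Frozen Newton method, Range invariance, Complexity

# 1 Introduction

Let $X$ be a real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone, that is, $\langle F(x)-F(u),x-u\rangle\ge0$ on $D(F)$. We want to approximate a solution $\hat x$ of the ill-posed equation

$$F(x)=y \tag{1}$$

from an initial guess $x_0$ and data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Lavrentiev regularization (see [20]) replaces (1) by

$$F(x)+\alpha(x-x_0)=y^\delta. \tag{2}$$

George and Elmahdy [6] approximate the solution of (2) by a projected form of the iteration

$$x_{n+1}=x_n-(F'(x_0)+\alpha I)^{-1}\big(F(x_n)-y^\delta+\alpha(x_n-x_0)\big), \tag{3}$$

and select $\alpha$ by the balancing principle [17]. This requires a single derivative and $O(\ln\frac1\delta)$ evaluations of $F$ for each of $O(\ln\frac1\delta)$ trial parameters. Their analysis rests on the condition

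$$[F'(x)-F'(u)]v=F'(u)g(x,u,v),\qquad \|g(x,u,v)\|\le k_0\|v\|\,\|x-u\|, \tag{4}$$

which forces all the operators $F'(x)$ to have the same range. It also needs $k_0\|x_0-\hat x\|\le\frac14$, and the accuracy is at best of order $\sqrt\delta$, a limit inherent in (2) (see [18]).

Condition (4) is also used in [14], and weaker Lipschitz-type hypotheses are studied in [1, 21]. Hofmann, Kaltenbacher and Resmerita [9] obtain rates for (2) under an approximate range invariance whose factor is at distance less than one from the identity. Kaltenbacher [10, 11] analyses frozen Newton methods under range invariance without monotonicity; the iteration of [10] with a fixed linear operator again requires a factor close to the identity. Singh and Sharma [19] work with a self-adjoint Lipschitz continuous derivative and no range invariance, but recompute the derivative in every step.

These results leave open what is really needed for one derivative to be enough. We answer this question on a scale of conditions whose strongest member is already weaker than (4). Put

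$$A:=F'(x_0),\qquad H(x):=(F'(x)F'(x)^*)^{1/2},\qquad H:=H(x_0).$$

**Assumption 1.1** *We have $\|x_0-\hat x\|\le\rho$. The open ball $\Omega:=B_{5\rho}(\hat x)$ lies in $D(F)$, and $F$ is continuously Fréchet differentiable on $\Omega$ with $\|F'(x)\|\le1$.*

**Assumption 1.2** *There are $\theta\in(0,1]$ and $\kappa\ge1$ such that*

$$\kappa^{-1}\|H^\theta v\|\le\|H(x)^\theta v\|\le\kappa\|H^\theta v\|,\qquad x\in\Omega,\ v\in X. \tag{5}$$

**REMARK 1.3** *The bound $\|F'(x)\|\le1$ is only a scaling. By Douglas' lemma [3], (5) says that $H(x)^\theta$ has a fixed range, with uniformly equivalent range norms. The assumption becomes weaker as $\theta$ decreases. Condition (4) on $\Omega$ implies it with $\theta=1$, however large $k_0\rho$ is (Example 7.1). No modulus of continuity of $F'$ is involved.*

Let $P_h$ be the orthogonal projection onto a closed subspace $X_h$, where $P_h=I$ is allowed, and set

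$$\Gamma_h:=\|(I-P_h)A\|,\qquad \gamma:=(128\kappa)^{-4/\theta},\qquad \ell:=2+\ln(\rho/\delta). \tag{6}$$

**THEOREM 1.4** *Let Assumptions 1.1 and 1.2 hold and let $0<\delta\le\min\{1,\rho\}$. Suppose that $x_0-\hat x=H^pv$ with $p>0$ and $\|v\|\le1$. Let $\Gamma_h\le\frac12\gamma^2\delta^{1/(1+p)}$, and if $p>1$ let $P_h$ commute with $H$. Then Algorithm 5.1 returns $x\in x_0+X_h$ with*

$$\|x-\hat x\|\le C\delta^{p/(1+p)}.$$

*The algorithm uses $\rho,\theta,\kappa,\delta$ but not $p$. It uses no derivative other than $F'(x_0)$, and the number of evaluations of $F$ is at most*

$$C\ell\quad(\theta>\tfrac12),\qquad C\ell^4\ln\ell\quad(\theta=\tfrac12),\qquad C\delta^{-\frac{1-2\theta}{1+p}}\quad(\theta<\tfrac12). \tag{7}$$

*Here $C$ depends only on $\theta,\kappa,\rho,p$.*

General source conditions are covered by Lemma 4.1 and Theorem 5.2. For the converse, a *method with $N$ evaluations* is any deterministic procedure that knows $x_0$, $F'(x_0)$, $y^\delta$ and all constants, evaluates $F$ at no more than $N$ adaptively chosen points, and returns an element of $X$. All its other computations are free.

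**THEOREM 1.5** *There are a Hilbert space $X$ and a compact, positive, self-adjoint operator $A$ on $X$ with the following property. Fix $x_0=0$, $\rho=1$, $p>0$, $C>0$, $\theta$ and $\kappa$. Suppose that a method with $N$ evaluations has error at most $C\delta^{p/(1+p)}$ on every problem with $F'(0)=A$ that satisfies Assumptions 1.1 and 1.2 and the source condition of Theorem 1.4. Then, for all sufficiently small $\delta$:*

*(i) if $\kappa\ge3$, then $N\ge c\ln(1/\delta)$, where $c>0$ depends only on $p$;*

*(ii) if $\theta<\frac12$, $\varepsilon>0$ and $\kappa\ge\kappa_0(\theta,\varepsilon)$, then $N\ge\delta^{-(1-2\theta-\varepsilon)/(1+p)}$.*

Thus $\theta=\frac12$ separates logarithmic from polynomial cost. To our knowledge neither this threshold nor the upper bounds were known.

The number $\frac12$ comes from Kato's theorem [12] that the fractional powers of an accretive operator and of its adjoint are comparable below $\frac12$. By McIntosh's example [15], this fails at $\frac12$. We precondition with a self-adjoint function of $AA^*$. For $\theta=1$ this is norm equivalent preconditioning in the sense of [4], which by itself only bounds a condition number. Our main observation is that, for $\theta>\frac12$, the preconditioned derivative and its inverse are both bounded and almost accretive in one suitably chosen norm. The proximal point method for cohypomonotone operators [2] then converges linearly, and its subproblems can be solved by extragradient steps [13]. Our penalty resembles that of the linear method in [5]. The lower bounds combine Nemirovsky's resisting oracle [16] with a perturbation that couples many spectral scales of $A$.

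Section 2 collects the tools and Section 3 describes the method for a fixed parameter. Error bounds are derived in Section 4, and the adaptive algorithm is analysed in Section 5. Theorem 1.5 is proved in Section 6. Section 7 contains examples and Section 8 some closing remarks.

# 2 Preparatory Results

All linear operators in Sections 2–6 are bounded. An operator $B$ is *accretive* if $\langle Bv,v\rangle\ge0$ for all $v$. Monotonicity makes each $F'(x)$, $x\in\Omega$, accretive. We use two inequalities, valid for $0\le s\le1$ and self-adjoint operators $T,T_1,T_2$:

- (Löwner–Heinz) $0\le T_1\le T_2$ implies $T_1^s\le T_2^s$.
- (Hansen [8]) $T\ge0$ and $\|Z\|\le1$ imply $ZT^sZ^*\le(ZTZ^*)^s$.

**LEMMA 2.1** *Let $T$ be self-adjoint, positive and boundedly invertible. Suppose that $\|Q\|\le K$ with $K>0$ and that $TQT^{-1}$ is accretive. Then, for $0<\varepsilon\le1$, the operator $Q_\varepsilon:=T^{1-\varepsilon}QT^{\varepsilon-1}$ satisfies*

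$$\langle Q_\varepsilon v,v\rangle\ge-\varepsilon K\|v\|^2,\qquad \|Q_\varepsilon\|\le 4K/\varepsilon .$$

**Proof.** Pass to the complexification. The function $Q(z)=T^zQT^{-z}$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$. Since $T^{it}$ is unitary, $\|Q(z)\|\le K$ on $\operatorname{Re}z=0$, and $Q(z)$ is accretive on $\operatorname{Re}z=1$. The minimum principle for bounded harmonic functions on the strip gives

$$\operatorname{Re}\langle Q(z)v,v\rangle\ge-K(1-\operatorname{Re}z)\|v\|^2 .$$

This contains the first assertion. It also shows that $R(z)=Q(z)(Q(z)+4KI)^{-1}$ is analytic and bounded on the strip. We have $\|R(z)\|\le\frac13$ on $\operatorname{Re}z=0$ and $\|R(z)\|\le1$ on $\operatorname{Re}z=1$. By the three lines theorem, $\|R(1-\varepsilon)\|\le3^{-\varepsilon}$. Since $Q(z)=4KR(z)(I-R(z))^{-1}$, we obtain $\|Q_\varepsilon\|\le4K/(3^\varepsilon-1)\le4K/\varepsilon$. ∎

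The next lemma is a form of Kato's theorem.

**LEMMA 2.2** *Let $B$ be accretive, $\alpha>0$, $S=I+B/\alpha$ and $T=(SS^*)^{1/2}$. Then $T\ge I$, the operator $U=T^{-1}S$ is orthogonal, and for $0\le s<\frac12$*

$$\|T^{s-1}ST^{-s}\|\le\frac4{1-2s},\qquad \|T^sS^{-1}T^{1-s}\|\le\frac4{1-2s}. \tag{8}$$

**Proof.** The operator $S$ is invertible and $\|S^*v\|\ge\|v\|$, which gives the first two assertions. The operator $T^{1/2}UT^{-1/2}=T^{-1/2}ST^{-1/2}$ is accretive, and so is its inverse. Apply Lemma 2.1 to $Q=U$ and $Q=U^{-1}$, with $T^{1/2}$ in place of $T$ and $\varepsilon=1-2s$. ∎

We also need Hadamard's path lifting argument.

**LEMMA 2.3** *Let $G$ be a $C^1$ map from a ball $B_R(c)$ of a Hilbert space into that space, with $\|G'(u)^{-1}\|\le\Lambda$ on the ball. If $\|g\|<R/\Lambda$, there is a $C^1$ path $u:[0,1]\to B_R(c)$ with $u(0)=c$ and $G(u(t))=G(c)+tg$. In particular,*

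$$u(1)-c=\int_0^1G'(u(t))^{-1}g\,dt,\qquad \|u(1)-c\|\le\Lambda\|g\|.$$

**Proof.** By the inverse function theorem the path exists locally and can be continued past any of its points. Its speed is at most $\Lambda\|g\|<R$. Hence, on any interval $[0,t^*)$ with $t^*\le1$, it has a limit inside the ball as $t\to t^*$. It therefore extends to $[0,1]$. ∎

**LEMMA 2.4** *Let $G$ be an injective $C^1$ map from the ball $B_\rho(0)$ of a Hilbert space into that space, with $G(0)=0$. Suppose that $\Lambda\ge1$ and that each $J=G'(u)$ satisfies*

$$\|J\|\le L,\quad \|J^{-1}\|\le\Lambda,\quad \langle Jv,v\rangle\ge-\tfrac14\|v\|^2,\quad \langle J^{-1}v,v\rangle\ge-\tfrac14\|v\|^2. \tag{9}$$

*Put $\tau=1/(2L+2)$ and $m=\lceil6\tau^{-1}\ln(18\Lambda^2)\rceil$. Let $\|z\|\le\rho/(8\Lambda)$ and $R(u)=G(u)+u-z$. Then the iteration*

$$u_0=z,\qquad \bar u_n=u_n-\tau R(u_n),\qquad u_{n+1}=u_n-\tau R(\bar u_n) \tag{10}$$

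*stays in $B_\rho(0)$, and $\|u_m\|\le\big(1-\frac1{12\Lambda^2}\big)\|z\|$.*

**Proof.** We first show that, for $\|u\|\le\rho/(4\Lambda)$,

$$\|u\|\le\Lambda\|G(u)\|,\qquad \langle G(u),u\rangle\ge-\tfrac14\|G(u)\|^2. \tag{11}$$

If $\|G(u)\|<\rho/\Lambda$, apply Lemma 2.3 with $g=G(u)$. By injectivity the path ends at $u$, and (11) follows from (9). Otherwise $\|u\|\le\frac14\|G(u)\|$, and (11) is immediate.

The map $R$ is strongly monotone with constant $\frac34$ and Lipschitz with constant $L+1$. By Lemma 2.3 it has a zero $u^+$ with $\|u^+\|\le\frac43\|z\|$, so (11) applies to $u^+$. Hence

$$\|z\|^2=\|u^++G(u^+)\|^2\ge\|u^+\|^2+\tfrac12\|G(u^+)\|^2\ge\Big(1+\frac1{2\Lambda^2}\Big)\|u^+\|^2 .$$

It follows that $\|u^+\|\le(1-\frac1{6\Lambda^2})\|z\|$ and $\|z-u^+\|=\|G(u^+)\|\le\sqrt2\|z\|$.

Suppose that $\|u_n-u^+\|\le\sqrt2\|z\|$. We have

$$\tfrac12\|u_n-u^+\|\le\|\bar u_n-u^+\|\le\tfrac32\|u_n-u^+\|,$$

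so $u_n$ and $\bar u_n$ have norm at most $4\|z\|<\rho$. Moreover $\|u_{n+1}-\bar u_n\|\le\frac12\|u_n-\bar u_n\|$. Therefore

$$\begin{aligned}\|u_{n+1}-u^+\|^2&=\|u_n-u^+\|^2-2\tau\langle R(\bar u_n),\bar u_n-u^+\rangle-\|u_n-\bar u_n\|^2+\|u_{n+1}-\bar u_n\|^2\\&\le(1-\tfrac38\tau)\|u_n-u^+\|^2 .\end{aligned}$$

By induction the iteration stays in the ball, and $\|u_m-u^+\|\le e^{-m\tau/6}\sqrt2\|z\|\le\|z\|/(12\Lambda^2)$. Adding the bound for $\|u^+\|$ proves the lemma. ∎

# 3 Frozen Derivative Projection Method

In Sections 3–5, Assumptions 1.1 and 1.2 hold and $0<\delta\le\rho$. We call $\alpha$ *admissible* if $\alpha\ge\max\{\delta/\rho,\ \Gamma_h/\gamma\}$. With $\lambda_+=\max\{\lambda,0\}$, define

$$H_h:=(P_hAA^*P_h)^{1/2},\qquad \Pi_\alpha:=(I-\gamma H_h/\alpha)_+,\qquad W_\alpha:=(I+H_h^2/\alpha^2)^{1/2}.$$

These operators commute with each other and with $P_h$, and $\Pi_\alpha=I$ on $X_h^\perp$. If $X_h$ is finite dimensional, one diagonalization of $P_hAA^*P_h$ yields all of them. In place of (2) we consider

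$$\Phi_\alpha(x):=P_h(F(x)-y^\delta)+\alpha\Pi_\alpha(x-x_0)=0. \tag{12}$$

Put $k:=4\kappa$. The remaining constants are as follows.

- If $\theta>\frac12$, let
$$K=\frac{8k^2}{2\theta-1},\quad a=\frac12+\frac{2\theta-1}{8K},\quad b=1-a,\quad \omega=1,\quad \Lambda=L_\alpha=16K^2 .$$
- If $\theta<\frac12$, let $a=b=\theta$. If $\theta=\frac12$, let $a=b=\frac12-\frac1{2\ell}$. In both cases let
$$K=\frac{8k^2}{1-2a},\quad \omega=K,\quad \Lambda=1,\quad L_\alpha=K^2(1+1/\alpha)^{1-2a}.$$

Finally, put $\chi:=\Lambda\omega$, $r:=\rho/(8\Lambda)$ and $\|v\|_\alpha:=\|W_\alpha^bv\|$. Note that $\|v\|\le\|v\|_\alpha$.

**THEOREM 3.1** *Let $\alpha$ be admissible, $x\in\Omega$ and $M:=\Phi_\alpha'(x)/\alpha$. Then $M$ is invertible on $X$ with $\|M^{-1}\|\le2$, and it maps $X_h$ onto $X_h$. The operator $J:=\omega W_\alpha^{-a}MW_\alpha^{-b}$ on $X_h$ satisfies (9) with $L=L_\alpha$.*

**Proof.** Write $B=F'(x)$, $W=W_\alpha$ and $\Pi=\Pi_\alpha$, and take $S,T,U$ from Lemma 2.2.

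*Step 1: comparison of $T$ and $W$.* Let $V=(I+BB^*/\alpha^2)^{1/2}$ and $V_0=(I+AA^*/\alpha^2)^{1/2}$. Accretivity gives $V^2\le T^2\le2V^2$. Since $\|A^*v-A^*P_hv\|\le\Gamma_h\|v\|\le\alpha\|v\|$, we also have $\frac13W^2\le V_0^2\le3W^2$. By (5) and the scalar inequalities

$$\tfrac12(1+\lambda^{2\theta})\le(1+\lambda^2)^\theta\le1+\lambda^{2\theta},$$

we get $V^{2\theta}\le2\kappa^2V_0^{2\theta}$ and $V_0^{2\theta}\le2\kappa^2V^{2\theta}$. The Löwner–Heinz inequality now yields $k^{-2}W^{2\theta}\le T^{2\theta}\le k^2W^{2\theta}$, and a second application gives

$$\|T^sW^{-s}\|\le k,\qquad \|W^sT^{-s}\|\le k,\qquad 0\le s\le\theta. \tag{13}$$

The adjoints of these products have the same bounds.

*Step 2: the projection and the penalty.* Put $Z=I-S^{-1}=BS^{-1}/\alpha$. Then $\|Z\|\le1$, and

$$M=P_hB/\alpha+\Pi=(I-E)S,\qquad E:=(I-P_h)Z+(I-\Pi)S^{-1}.$$

We claim that

$$\|W^{-s}EW^s\|\le\tfrac12\qquad\text{for }s=0\text{ and for }\theta/2\le s\le\theta. \tag{14}$$

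Since $ZT^2Z^*=BB^*/\alpha^2$, Hansen's inequality and (5) give

$$\|T^\theta Z^*v\|\le\alpha^{-\theta}\|H(x)^\theta v\|\le\kappa\alpha^{-\theta}\|Hv\|^\theta\|v\|^{1-\theta}.$$

As $\|H(I-P_h)\|=\Gamma_h\le\gamma\alpha$, it follows that $\|(I-P_h)ZT^\theta\|\le\kappa\gamma^\theta$. Using (13) and $T,W\ge I$, we obtain

$$\|W^{-s}(I-P_h)ZW^s\|\le k\kappa\gamma^\theta,\qquad 0\le s\le\theta .$$

Next, $I-\Pi=\min\{I,\gamma H_h/\alpha\}$, so $\|(I-\Pi)W^{-s}\|\le\gamma^s$ for $0\le s\le1$. For $\theta/2\le s\le\theta$ we have $S^{-1}T^s=U^{-1}T^{s-1}$, and hence

$$\|W^{-s}(I-\Pi)S^{-1}W^s\|\le k\gamma^{\theta/2}.$$

For $s=0$ we use (8) with the exponent $\theta/4\le\frac14$:

$$\|(I-\Pi)S^{-1}\|\le k\gamma^{\theta/4}\|T^{\theta/4}S^{-1}\|\le8k\gamma^{\theta/4}.$$

Since $\gamma^{\theta/4}=1/(32k)$, each of these three bounds is at most $\frac14$. This proves (14).

In particular $M$ is invertible and $\|M^{-1}\|\le2$. From $(I-P_h)M=I-P_h$ we see that $Mv\in X_h$ if and only if $v\in X_h$. The restriction $M_h$ of $M$ to $X_h$ is therefore invertible. It is also accretive.

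*Step 3: the case $\theta>\frac12$.* Let $Q=W^{-\theta}M_hW^{\theta-1}$. Use (8) with $s=1-\theta$, (13) with the exponents $\theta$ and $1-\theta$, and (14) with $s=\theta$. They give

$$\max\{\|Q\|,\|Q^{-1}\|\}\le2k^2\,\frac4{2\theta-1}=K .$$

Conjugation by $W^{\theta-1/2}$ turns $Q$ into $W^{-1/2}M_hW^{-1/2}$, which is accretive, as is its inverse. Apply Lemma 2.1 on $X_h$ to $Q$ and to $Q^{-1}$, with $W^{\theta-1/2}$ in place of $T$ and $\varepsilon=1/(4K)$. Then $Q_\varepsilon=W^{-a}M_hW^{-b}=J$, and the conclusions of the lemma are exactly (9).

*Step 4: the case $\theta\le\frac12$.* Here $a=b\in[\theta/2,\theta]$ and $a<\frac12$. Both $J$ and $J^{-1}$ are accretive. By (8) and $I\le T\le(1+1/\alpha)I$,

$$\|T^{-a}ST^{-a}\|\le\frac{4(1+1/\alpha)^{1-2a}}{1-2a},\qquad \|T^aS^{-1}T^a\|\le\frac4{1-2a}.$$

Together with (13) and (14), this gives $\|W^{-a}MW^{-a}\|\le K(1+1/\alpha)^{1-2a}$ and $\|W^aM^{-1}W^a\|\le K$. Since $\omega=K$, (9) follows. ∎

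Put $\Omega_h:=\Omega\cap(x_0+X_h)$ and

$$d(\alpha):=\|\Pi_\alpha(x_0-\hat x)\|,\qquad \Delta(\alpha):=d(\alpha)+\delta/\alpha .$$

The function $d$ is nondecreasing and bounded by $\rho$.

**THEOREM 3.2** *Let $\alpha$ be admissible. Then (12) has a unique solution $x_\alpha$ in $\Omega$. It lies in $\Omega_h$, and*

$$\|x_\alpha-\hat x\|\le2\Delta(\alpha)\le4\rho. \tag{15}$$

*For every $x\in\Omega_h$,*

$$\|x-x_\alpha\|\le18\|\Phi_\alpha(x)\|/\alpha, \tag{16}$$

$$\|x-x_\alpha\|_\alpha\le\chi\|\Phi_\alpha(x)\|/\alpha\quad\text{if the right side is less than }\rho. \tag{17}$$

**Proof.** We have $\|\Phi_\alpha(\hat x)\|/\alpha\le\Delta(\alpha)\le2\rho$. Lemma 2.3, applied to $\Phi_\alpha/\alpha$ on $\Omega$ with inverse bound $2$, gives a solution satisfying (15). Applying $I-P_h$ to (12) shows that every solution lies in $x_0+X_h$.

On the convex set $\Omega_h$ the map $\Phi_\alpha$ takes values in $X_h$, is monotone, and is locally injective by Theorem 3.1. We show that it is injective. Suppose that $\Phi_\alpha(x)=\Phi_\alpha(x')=g$, let $z$ lie on the segment $[x,x']$, and let $v\in X_h$. For small $t>0$, a convex combination of the monotonicity inequalities for the pairs $(z+tv,x)$ and $(z+tv,x')$ gives $\langle\Phi_\alpha(z+tv)-g,v\rangle\ge0$. Letting $t\to0$ shows that $\Phi_\alpha(z)=g$. Local injectivity then forces $x=x'$.

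By (15), $B_\rho(x_\alpha)\subset\Omega$. If $\|\Phi_\alpha(x)\|/\alpha<\rho/2$, then Lemma 2.3 on $B_\rho(x_\alpha)\cap\Omega_h$ and injectivity give (16) with the constant $2$. Otherwise (16) follows from $\|x-x_\alpha\|\le9\rho$.

Finally, define

$$G_\alpha(u):=\omega\alpha^{-1}W_\alpha^{-a}\Phi_\alpha(x_\alpha+W_\alpha^{-b}u),\qquad u\in X_h,\ \|u\|<\rho .$$

This map is injective, vanishes at $0$, and satisfies (9) by Theorem 3.1. Lemma 2.3 with $g=\omega\alpha^{-1}W_\alpha^{-a}\Phi_\alpha(x)$, together with the injectivity of $\Phi_\alpha$, gives (17). ∎

We can now state the iteration that replaces (3). Let $\tau$ and $m$ be as in Lemma 2.4, with $L=L_\alpha$. A *sweep* from a point $z$ starts at $x=z$ and performs $m$ times the step

$$x\leftarrow x-\tau R_z\big(x-\tau R_z(x)\big),\qquad R_z(x):=x-z+\omega\alpha^{-1}W_\alpha^{-a-b}\Phi_\alpha(x). \tag{18}$$

A *cycle* consists of $\lceil12\Lambda^2\ln(4\chi)\rceil$ successive sweeps, and $\mathcal C_\alpha(z)$ denotes its result. For $\theta>\frac12$, the preconditioner in (18) is simply $(P_hAA^*P_h+\alpha^2I)^{-1/2}$.

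**THEOREM 3.3** *Let $\alpha$ be admissible, $z\in x_0+X_h$ and $\|z-x_\alpha\|_\alpha\le r$. Then a cycle from $z$ stays in $\Omega_h$, and*

$$\|\mathcal C_\alpha(z)-x_\alpha\|_\alpha\le\frac1{4\chi}\|z-x_\alpha\|_\alpha .$$

*It uses at most $C$ evaluations of $F$ if $\theta>\frac12$, at most $C\ell^2\ln\ell$ if $\theta=\frac12$, and at most $C(1+\alpha^{2\theta-1})$ if $\theta<\frac12$. Here $C=C(\theta,\kappa)$.*

**Proof.** In the variable $u=W_\alpha^b(x-x_\alpha)$, a sweep is the iteration (10) for $G_\alpha$. Lemma 2.4 therefore gives the first two assertions. A sweep uses $2m$ evaluations, and the counts follow from the definitions of the constants. For $\theta=\frac12$ we use $K=8k^2\ell$ and $(1+1/\alpha)^{1/\ell}\le(2\rho/\delta)^{1/\ell}\le e$. ∎

# 4 Error Bounds Under Source Conditions

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\varphi(0)=0$. In two of the cases below we need the usual qualification condition

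$$\sup_{0\le\lambda\le1}\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le c_\varphi\varphi(\alpha),\qquad 0<\alpha\le1. \tag{19}$$

It holds for $\varphi(\lambda)=\lambda^p$ with $p\le1$.

**LEMMA 4.1** *Let $\|v\|\le1$ and assume one of the following:*

*(a) $x_0-\hat x=\varphi(H)v$, and $P_h$ commutes with $H$;*

*(b) $x_0-\hat x=\varphi(H)v$, and (19) holds;*

*(c) $x_0-\hat x=\varphi(H(\hat x))v$, $\theta=1$, and (19) holds.*

*Then, for all admissible $\alpha$,*

$$d(\alpha)\le c_0\,\varphi(\alpha/\gamma), \tag{20}$$

*where $c_0=1$ in case (a) and $c_0=\max\{1,3\kappa c_\varphi/\gamma\}$ otherwise.*

**Proof.** In case (a) we have $H_h=P_hH$, and $H\le\Gamma_h\le\alpha/\gamma$ on $X_h^\perp$. Hence $\Pi_\alpha$ vanishes on the spectral subspace of $H$ for $(\alpha/\gamma,\infty)$. This gives (20).

In the other cases, (20) is trivial for $\alpha>1$, because $d(\alpha)\le\varphi(1)$. Let $\alpha\le1$. We have

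$$\|\Pi_\alpha H\|=\|\Pi_\alpha A\|\le\|\Pi_\alpha H_h\|+\Gamma_h\le2\alpha/\gamma .$$

In case (c), (5) also gives $\|\Pi_\alpha H(\hat x)\|\le\kappa\|\Pi_\alpha H\|$. With $\tilde H=H$ or $\tilde H=H(\hat x)$ as appropriate,

$$d(\alpha)\le\|\Pi_\alpha(\tilde H+\alpha I)\|\,\|(\tilde H+\alpha I)^{-1}\varphi(\tilde H)\|\le3\kappa c_\varphi\gamma^{-1}\varphi(\alpha).\qquad∎$$

If $F'(\hat x)$ is self-adjoint, then $H(\hat x)=F'(\hat x)$, and (c) is the source condition of [6].

## 4.1 A priori choice of the parameter

For $\delta\le\varphi(1)$, let $\alpha_\delta\in(0,1]$ solve $\alpha_\delta\varphi(\alpha_\delta)=\delta$. Suppose that $\Gamma_h\le\frac12\gamma^2\alpha_\delta$. The proof of (20) uses only $\alpha\ge\Gamma_h/\gamma$, so in each case of Lemma 4.1

$$\Delta(\gamma\alpha_\delta)\le(c_0+1/\gamma)\,\varphi(\alpha_\delta). \tag{21}$$

The order $\varphi(\alpha_\delta)$ cannot be improved in general. Indeed, let $F$ be linear and self-adjoint, and let $w$ be a unit eigenvector with eigenvalue $\alpha_\delta$. Then both $x_0\pm\varphi(\alpha_\delta)w$ are compatible with the data $F(x_0)$.

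## 4.2 Estimates for an adaptive choice of the parameter

Our rule is a discrepancy principle for the quantity

$$\sigma(\alpha):=\|P_h(F(x_\alpha)-y^\delta)\|=\alpha\|\Pi_\alpha(x_\alpha-x_0)\|.$$

By (15),

$$\sigma(\alpha)\le3\alpha d(\alpha)+2\delta. \tag{22}$$

Put $\mu:=1+1/(80\Lambda\chi)$, so that $1<\mu<2$.

**LEMMA 4.2** *Let $\beta\le\alpha$ be admissible parameters. Then*

$$\|x_\alpha-x_\beta\|\le18\sigma(\alpha)/\beta,\qquad \sigma(\beta)\le19\sigma(\alpha). \tag{23}$$

*If $\beta=\alpha/\mu$, then also*

$$\|x_\alpha-x_\beta\|_\beta\le\min\{r/2,\ \chi\sigma(\alpha)/\beta\}. \tag{24}$$

**Proof.** The operators $\alpha\Pi_\alpha=(\alpha I-\gamma H_h)_+$ and $\beta\Pi_\beta$ are functions of $H_h$. Their difference is nonnegative and is bounded by both $\alpha\Pi_\alpha$ and $(\alpha-\beta)I$. Since $\Phi_\beta(x_\alpha)=(\beta\Pi_\beta-\alpha\Pi_\alpha)(x_\alpha-x_0)$ and $\|x_\alpha-x_0\|\le5\rho$, we get

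$$\|\Phi_\beta(x_\alpha)\|\le\min\{\sigma(\alpha),\ 5\rho(\alpha-\beta)\}.$$

Now (16) gives the first part of (23). The second part follows from $\sigma(\beta)\le\sigma(\alpha)+\beta\|x_\alpha-x_\beta\|$. Finally $5\chi\rho(\mu-1)=r/2<\rho$, so (17) gives (24). ∎

# 5 Implementation and Cost of the Adaptive Rule

Besides $x$ and $\alpha$, the algorithm carries a number $t$ which majorizes both the discrepancy and the iteration error.

## 5.1 Algorithm

1. Set $x\leftarrow x_0$, $\alpha\leftarrow\alpha_0:=64\Lambda\chi$ and $t\leftarrow16\chi\rho$.
2. If $t\le64\delta$, return $x$.
3. If $\alpha\|\Pi_\alpha(x-x_0)\|\le t/4$, set $t\leftarrow t/2$ and go to step 5.
4. If $\alpha/\mu<\Gamma_h/\gamma$, return $x$. Otherwise set $\alpha\leftarrow\alpha/\mu$ and $t\leftarrow19t$.
5. Set $x\leftarrow\mathcal C_\alpha(x)$ and go to step 2.

**THEOREM 5.2** *Let Assumptions 1.1 and 1.2 hold, and let $0<\delta\le\rho$ and $\Gamma_h\le\gamma/2$. Then the algorithm terminates, evaluates $F$ only in $\Omega_h$, and returns $x$ with*

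$$\|x-\hat x\|\le1200\,\inf\{\Delta(\beta):\ 0<\beta\le1,\ \beta\ge2\Gamma_h/\gamma\}. \tag{25}$$

*For $\theta\ge\frac12$, the number of evaluations is bounded as in (7), with $C=C(\theta,\kappa)$. For $\theta<\frac12$, the bound in (7) holds if $\delta\le1$ and $d(\alpha)\le c_1\alpha^p$ for all admissible $\alpha$. In that case $C$ also depends on $\rho,p,c_1$.*

**Proof.** *The invariant.* We show that, whenever step 2 is reached, $\alpha$ is admissible, $x\in\Omega_h$, and

$$\sigma(\alpha)\le t,\qquad \|x-x_\alpha\|_\alpha\le\min\{r/4,\ t/(8\alpha)\}. \tag{26}$$

Initially $\|\Phi_{\alpha_0}(x_0)\|\le\rho+\delta\le2\rho$. By (17),

$$\|x_0-x_{\alpha_0}\|_{\alpha_0}\le2\chi\rho/\alpha_0=r/4=t/(8\alpha_0).$$

This also gives $\sigma(\alpha_0)\le t/8$, so (26) holds.

Assume (26) and $t>64\delta$. The quantity tested in step 3 differs from $\sigma(\alpha)$ by at most $t/8$. If the test succeeds, then $\sigma(\alpha)\le t/2$, and Theorem 3.3 restores (26) for the halved value of $t$.

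If the test fails, then $\sigma(\alpha)>t/8$, and (22) gives $t<24\alpha d(\alpha)+16\delta$. Since $t>64\delta$, we conclude that

$$\alpha d(\alpha)>2\delta,\qquad t<32\alpha d(\alpha). \tag{27}$$

Suppose that the algorithm does not stop in step 4, and let $\beta=\alpha/\mu$. By (27), $\delta/\beta<d(\alpha)\le\rho$, so $\beta$ is admissible. By (23), $\sigma(\beta)\le19t$. Since $\|\cdot\|_\beta\le2\|\cdot\|_\alpha$, (24) and (26) give

$$\|x-x_\beta\|_\beta\le\min\{r,\ 2\chi t/\beta\}.$$

After the cycle, this error is at most $\min\{r/4,\ t/(2\beta)\}$. Hence (26) holds for $\beta$ and $19t$.

*The cost.* Let $n_1$ be the number of reductions of $\alpha$, and $n_2$ the number of halvings of $t$, up to any given moment. Since $\alpha\ge\delta/\rho$,

$$n_1\le160\Lambda\chi\ln(\alpha_0\rho/\delta).$$

Once $t$ has been halved, it stays above $32\delta$. Therefore $n_2\le5n_1+\log_2(\chi\rho/\delta)$, and the algorithm terminates. The number of cycles is $n_1+n_2$. It is $O(\ell)$ for $\theta>\frac12$ and $O(\ell^2)$ for $\theta=\frac12$. Theorem 3.3 now gives the first two bounds in (7).

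Let $\theta<\frac12$ and $\alpha_*=(2\delta/c_1)^{1/(1+p)}$. By (27), a parameter $\alpha$ is reduced only if $\alpha>\alpha_*$. Immediately afterwards,

$$t\le608c_1\alpha^{1+p}=1216\,\delta\,(\alpha/\alpha_*)^{1+p}.$$

So at most $C(1+\ln(\alpha/\alpha_*))$ cycles are run with the parameter $\alpha/\mu$, and each costs at most $C(1+\alpha^{2\theta-1})$ evaluations. The cycles with parameter $\alpha_0$ cost $O(\ell)$ in total. Summing over the geometric sequence of parameters, we obtain at most

$$C\big(\ell+\ln^2(2+\alpha_0/\alpha_*)+\alpha_*^{2\theta-1}\big)\le C'\delta^{-(1-2\theta)/(1+p)}$$

evaluations.

*The error.* Let $x,\alpha,t$ be the final values. At termination either $t\le64\delta$ or (27) holds. In both cases (15) and (26) give $\|x-\hat x\|\le10\Delta(\alpha)$. Let $\beta$ be as in (25). If $\beta<\delta/\rho$, then $\|x-\hat x\|\le5\rho\le5\Delta(\beta)$. So we may assume that $\beta$ is admissible.

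Suppose that $\beta\le\alpha$. Then $\alpha/\mu\ge\Gamma_h/\gamma$, so the algorithm stopped in step 2. By (15), (23) and (26),

$$\|x-\hat x\|\le8\delta/\alpha+18\cdot64\,\delta/\beta+2\Delta(\beta)\le1200\Delta(\beta).$$

Suppose that $\beta>\alpha$. Since $\beta\le1<\alpha_0$, the parameter $\alpha$ was reached by a reduction from $\mu\alpha$, and (27) gives $\delta/\alpha<d(\mu\alpha)$. If $\beta\ge\mu\alpha$, then $\Delta(\alpha)\le2d(\beta)$. If $\beta<\mu\alpha$, then $\Delta(\alpha)\le d(\beta)+2\delta/\beta$. Either way, $\|x-\hat x\|\le20\Delta(\beta)$. ∎

Taking $\beta=\gamma\alpha_\delta$ in (25) and using (21), we obtain

$$\|x-\hat x\|\le1200(c_0+1/\gamma)\,\varphi(\alpha_\delta)$$

under the hypotheses of Section 4.1. The algorithm does not need to know $\varphi$.

**Proof of Theorem 1.4.** Take $\varphi(\lambda)=\lambda^p$, so that $\alpha_\delta=\delta^{1/(1+p)}$. Case (b) of Lemma 4.1 applies if $p\le1$, and case (a) if $p>1$. The error bound is the one just stated, and (7) follows from Theorem 5.2 with $c_1=c_0\gamma^{-p}$. ∎

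**REMARK 5.3** *The discretization error enters (25) through $d(\beta)\ge\|(I-P_h)(x_0-\hat x)\|$. Some term of this kind is unavoidable, although none appears in Theorems 3.3 and 4.2 of [6]. We have not used any result of [6].*

# 6 Lower Bounds for the Cost

Let $X$ be the orthogonal sum of the spaces $\mathbb R^{n_j}$, $j\ge2$, where $n_j=2^{j^2+3}$. Let $A$ act on the $j$-th summand as multiplication by $\lambda_j=2^{-j}$. Then $H=A$.

Fix integers $2\le l\le m$ and $n\le n_l$, and a number $\vartheta\in(0,\frac12)$. Selecting $n$ coordinates in each of the summands $l,\dots,m$ gives a subspace

$$Y=\mathbb R^{\{l,\dots,m\}}\otimes\mathbb R^n\subset X$$

on which $A=\operatorname{diag}(\lambda_j)\otimes I$. Let $P_Y$ be the orthogonal projection onto $Y$. Let $u\in\mathbb R^{\{l,\dots,m\}}$ be the positive multiple of $(\lambda_j^\vartheta)_j$ with $\|u\|^2=\lambda_l/2$.

For an $n\times n$ matrix $\Sigma$ with $\|\Sigma\|\le1$, define

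$$V:=uu^T\otimes(I-\Sigma)\ \text{ on }Y,\qquad V:=0\ \text{ on }Y^\perp .$$

Then $V$ is accretive and $\|V\|\le\lambda_l$.

**LEMMA 6.1** *Let $0<\theta<\vartheta$ and $0\le\xi\le1$. Let $B$ be the restriction of $(A+\xi V)^*$ to $Y$, and $|B|=(B^*B)^{1/2}$. Then*

$$\kappa_1^{-1}\|A^\theta v\|\le\||B|^\theta v\|\le\kappa_1\|A^\theta v\|,\qquad v\in Y,$$

*where $\kappa_1\ge1$ depends only on $\theta$ and $\vartheta$.*

**Proof.** We have $\langle Bv,v\rangle\ge\langle Av,v\rangle$, so the spectrum of $|B|$ lies in $[\lambda_m,2\lambda_l]$. Let $E_j$, $l\le j\le m$, be the eigenprojections of $A$ on $Y$. Let $Q_i$, $i\ge l-1$, be the spectral projection of $|B|$ for $(\lambda_i/2,\lambda_i]$. We claim that

$$\|E_jQ_i\|=\|Q_iE_j\|\le5\cdot2^{-\vartheta|i-j|}. \tag{28}$$

Let $j\le i$ and $v=Q_iv$. Then

$$\lambda_j\|E_jv\|^2\le\langle Av,v\rangle\le\langle Bv,v\rangle\le\lambda_i\|v\|^2 ,$$

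which gives (28) because $\vartheta<\frac12$.

Let $j>i\ge l$, and let $v=e_j\otimes f$ with $\|f\|=1$, where $e_j$ is the $j$-th coordinate vector. Put $\eta=u_j/u_i=2^{-\vartheta(j-i)}$ and $w=v-\eta\,e_i\otimes f$. Then $(u^T\otimes I)w=0$, so $Bw=Aw$ and $\|Bw\|\le2\eta\lambda_i$. Consequently

$$\|Q_iv\|\le\eta+\|Q_iw\|\le\eta+2\|Bw\|/\lambda_i\le5\eta .$$

For $i=l-1$, the same argument with $e_l$ in place of $e_i$ gives $\|Q_iv\|\le3\cdot2^{-\vartheta(j-l)}$, which also implies (28).

From (28) we obtain

$$\lambda_i^\theta\|Q_iv\|\le5\sum_j2^{-(\vartheta-\theta)|i-j|}\lambda_j^\theta\|E_jv\|,$$

and the same inequality with the two families of projections interchanged. The kernel is summable. Young's convolution inequality therefore shows that $\sum_i\lambda_i^{2\theta}\|Q_iv\|^2$ and $\sum_j\lambda_j^{2\theta}\|E_jv\|^2$ are comparable. The second sum equals $\|A^\theta v\|^2$, and the first lies between $\||B|^\theta v\|^2$ and $4\||B|^\theta v\|^2$. ∎

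Next we hide $V$ from the derivative at $0$. Given $\eta_0>0$, choose a smooth function $\psi:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[\eta_0,\infty)$, and satisfies $|s\psi'(s)|\le\lambda_m/2$. A slowly varying function of $\ln s$ will do. Set

$$F(x):=Ax+\psi(\|P_Yx\|)\,Vx. \tag{29}$$

**LEMMA 6.2** *The map (29) is smooth and monotone on $X$, with $F'(0)=A$ and $\|F'(x)\|\le1$. If $\theta<\vartheta$, it satisfies (5) on all of $X$ with $\kappa=2\kappa_1$. If $l=m$, it does so with $\kappa=3$ for every $\theta\in(0,1]$.*

**Proof.** The subspace $Y$ reduces $F'(x)$, and $F'(x)=A$ on $Y^\perp$. On $Y$ we have $F'(x)=A+\xi V+R$, where $\xi=\psi(\|P_Yx\|)$ and $\|R\|\le\lambda_m/2$. Since $\langle(A+\xi V)v,v\rangle\ge\lambda_m\|v\|^2$ on $Y$, the derivative is accretive. Its norm on $Y$ is at most $\frac52\lambda_l\le1$.

With $B$ as in Lemma 6.1, we have $\frac12\|Bv\|\le\|F'(x)^*v\|\le\frac32\|Bv\|$ for $v\in Y$. The Löwner–Heinz inequality and Lemma 6.1 give (5) with $\kappa=2\kappa_1$. If $l=m$, the singular values of $F'(x)$ on $Y$ lie in $[\frac12\lambda_m,\frac52\lambda_m]$, which gives the last assertion. ∎

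Put $\nu:=\sum_{j=l}^mu_j^2/\lambda_j$.

**LEMMA 6.3** *Let $n=4N+4\le n_l$. For every method with $N$ evaluations there are a map $F$ of the form (29) and a solution $\hat x$ with $\|A^{-p}\hat x\|\le1$ such that, for the data $y^\delta=F(\hat x)$, the output $\tilde x$ satisfies*

$$\|\tilde x-\hat x\|\ge2^{-1/2}\lambda_m^p\,e^{-(2N+2)/\nu}.$$

**Proof.** We choose an orthonormal basis $f_1,\dots,f_n$ of $\mathbb R^n$ while the method runs, and define $\Sigma f_i=f_{i+1}$ for $i<n$ and $\Sigma f_n=0$. Put

$$q=\frac{\nu}{1+\nu},\qquad g=\sum_{i=1}^nq^{i-1}f_i,\qquad w=(u_j/\lambda_j)_j,\qquad \hat x=c\,w\otimes g .$$

Here $c>0$ is determined by $\|\hat x\|=\lambda_m^p$, and it does not depend on the basis. Clearly $\|A^{-p}\hat x\|\le1$. Since $u^Tw=\nu$ and $g-q\Sigma g=f_1$,

$$(A+V)\hat x=c(1+\nu)\,u\otimes f_1 .$$

Fix $f_1$ and give this vector to the method as its data.

Suppose that $f_1,\dots,f_{2i-1}$ have been chosen and that the method asks for the value at a point $x_i$. Let $z_i=(u^T\otimes I)P_Yx_i$. Choose $f_{2i}$ so that $z_i\in\operatorname{span}\{f_1,\dots,f_{2i}\}$, and then choose any $f_{2i+1}$ that keeps the system orthonormal. These choices determine $\Sigma z_i$, and we answer with

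$$(A+V)x_i=Ax_i+u\otimes(z_i-\Sigma z_i).$$

We may assume that exactly $N$ questions are asked. When $\tilde x$ is returned, choose $f_{2N+2}$ so that $(w^T\otimes I)P_Y\tilde x\in\operatorname{span}\{f_1,\dots,f_{2N+2}\}$, and complete the basis.

Now take $\eta_0$ smaller than $\|\hat x\|$ and smaller than all the nonzero numbers $\|P_Yx_i\|$. Then the map (29) agrees with $A+V$ at $\hat x$ and at every $x_i$. So the run just described is the run of the method on $F$.

The output is orthogonal to $w\otimes f_i$ for all $i>2N+2$. The component of $\hat x$ in the span of these vectors has norm at least $2^{-1/2}q^{2N+2}\|\hat x\|$. Since $q\ge e^{-1/\nu}$, the lemma follows. ∎

**Proof of Theorem 1.5.** (i) Take

$$l=m=\Big\lfloor\frac{\log_2(1/\delta)}{2+2p}\Big\rfloor .$$

Then $\nu=\frac12$ and $\delta^{p/(1+p)}\le\lambda_m^{2p}$. If $N>m$, there is nothing to prove. Otherwise $4N+4\le n_m$, and Lemmas 6.2 and 6.3 give

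$$2^{-1/2}\lambda_m^pe^{-4N-4}\le C\lambda_m^{2p}.$$

Hence $4N+4\ge pm\ln2-\ln(\sqrt2C)$, which proves (i).

(ii) Let $\vartheta=\theta+\frac14\min\{\varepsilon,1-2\theta\}$ and $\kappa_0=2\kappa_1$. Let $m$ be the largest integer with $\lambda_m^p\ge4C\delta^{p/(1+p)}$, and let $l=\lceil\sqrt m\,\rceil$. The normalization of $u$ gives

$$\tfrac12(1-4^{-\vartheta})\,2^{(m-l)(1-2\vartheta)}\le u_m^2/\lambda_m\le\nu\le2^m .$$

Suppose that $2N+2\le\nu$. Then $4N+4\le2^{m+1}\le n_l$. By Lemmas 6.2 and 6.3, some problem in the class has error at least

$$\frac{\lambda_m^p}{\sqrt2\,e}>C\delta^{p/(1+p)},$$

a contradiction. So $N>\nu/2-1$. As $\delta\to0$, the number $2^m$ is comparable to $\delta^{-1/(1+p)}$, and $l=o(m)$. Since $1-2\vartheta\ge1-2\theta-\varepsilon/2$, assertion (ii) follows. ∎

# 7 Examples

In these examples $F$ is understood to be scaled as in Assumption 1.1.

**EXAMPLE 7.1** *Suppose that (4) holds on $\Omega$. Then $F'$ is continuous, and taking adjoints gives*

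$$\|F'(x)^*v\|\le(1+k_0\|x-u\|)\,\|F'(u)^*v\|.$$

*Apply this in both directions along finer and finer partitions of the segment from $x_0$ to $x$. The result is (5) with $\theta=1$ and $\kappa=e^{6k_0\rho}$. Thus, under the nonlinearity condition of [6] on $\Omega$, no restriction on $k_0\rho$ is needed, and the whole adaptive computation takes $O(\ell)$ evaluations.*

**EXAMPLE 7.2** *Suppose instead that $\|F'(x)v\|$ and $\|F'(x_0)v\|$ are uniformly comparable on $\Omega$. This is range invariance of the adjoints, a condition closely related to the tangential cone condition (see [10]). In Lemma 2.2 we have $(S^*S)^{s/2}=U^*T^sU$. So (8) shows that $\|(S^*S)^{s/2}v\|$ and $\|(SS^*)^{s/2}v\|$ are comparable for $s<\frac12$. Multiply by $\alpha^s$ and let $\alpha\to0$. With the Löwner–Heinz inequality, this gives (5) for every $\theta<\frac12$.*

**EXAMPLE 7.3** *Let $\mathcal K:X\to L^\infty(0,1)$ be bounded, and regard it as a map into $L^2(0,1)$. Let $g\in C^1(\mathbb R)$ with $g'>0$, and let $F(x)=\mathcal K^*g(\mathcal Kx)$. Operators of this form are the test problems of [19]. Here $F'(x)=\mathcal K^*g'(\mathcal Kx)\mathcal K$, and on any ball the multiplier lies between two positive constants. Hence (5) holds on every ball with $\theta=\frac12$.*

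**EXAMPLE 7.4** *Let $X=L^2(0,1)$ and let $g\in C^1(\mathbb R)$ be nondecreasing. Define $F(x)=u$ by*

$$-u''=x,\qquad u(0)=0,\qquad u'(1)+g(u(1))=0 .$$

*Then $F'(x)=\mathcal L_c^{-1}$, where $c=g'(u(1))$ and $\mathcal L_c=-d^2/ds^2$ with the boundary conditions $w(0)=0$ and $w'(1)+cw(1)=0$. The domain of $\mathcal L_c$ changes with $c$. So (4) fails on every ball on which $c$ is not constant.*

*Multiplication by $e^{-cs}$ is an isomorphism of $L^2(0,1)$ and maps $D(\mathcal L_0)$ isomorphically onto $D(\mathcal L_c)$, uniformly for bounded $c$. By interpolation, $D(\mathcal L_c^\theta)=e^{-cs}D(\mathcal L_0^\theta)$. For $\frac14<\theta<\frac34$, the space $D(\mathcal L_0^\theta)$ consists of the Sobolev functions of order $2\theta$ that vanish at $0$ (see [7]). This space is invariant under multiplication by $e^{\pm cs}$. By duality, (5) holds on every ball for each $\theta<\frac34$. The logarithmic bound in (7) therefore applies, although the range of $F'(x)$ moves.*

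# 8 Concluding Remarks

For monotone $C^1$ operators satisfying Assumptions 1.1 and 1.2, one derivative is enough for order optimal regularization. No closeness condition on the initial guess is needed. The accuracy does not saturate when the source condition is posed at $x_0$ and $P_h$ commutes with $H$. The exponent $\theta$ governs the cost, which is logarithmic above $\frac12$ and, in the worst case, polynomial below $\frac12$.

At $\theta=\frac12$ we have only located the cost between $\ln\frac1\delta$ and $\ell^4\ln\ell$, and its exact order is open. The lower bounds concern deterministic methods and an operator $A$ with slowly decaying eigenvalues. The exponent in Theorem 1.5(ii) is approached by letting $\kappa$ grow, so fewer evaluations may suffice for small $\kappa$ or for rapidly decaying singular values. We count only evaluations of $F$. The constants were chosen to keep the proofs short and are far too pessimistic for computation.

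# References

[1] I.K. Argyros, Y.J. Cho and S. George, Expanding the applicability of Lavrentiev regularization methods for ill-posed problems, Bound. Value Probl. 2013 (2013), 114.

[2] P.L. Combettes and T. Pennanen, Proximal methods for cohypomonotone operators, SIAM J. Control Optim. 43 (2004), 731-742.

[3] R.G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966), 413-415.

[4] V. Faber, T.A. Manteuffel and S.V. Parter, On the theory of equivalent operators and application to the numerical solution of uniformly elliptic partial differential equations, Adv. Appl. Math. 11 (1990), 109-163.

[5] M. Fuhry and L. Reichel, A new Tikhonov regularization method, Numer. Algorithms 59 (2012), 433-445.

[6] S. George and A.I. Elmahdy, An iteratively regularized projection method for nonlinear ill-posed problems, Int. J. Contemp. Math. Sciences 5 (2010), no. 52, 2547-2565.

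[7] P. Grisvard, Caractérisation de quelques espaces d'interpolation, Arch. Rational Mech. Anal. 25 (1967), 40-63.

[8] F. Hansen, An operator inequality, Math. Ann. 246 (1980), 249-250.

[9] B. Hofmann, B. Kaltenbacher and E. Resmerita, Lavrentiev's regularization method in Hilbert spaces revisited, Inverse Probl. Imaging 10 (2016), 741-764.

[10] B. Kaltenbacher, Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596.

[11] B. Kaltenbacher, Convergence rates under a range invariance condition with application to electrical impedance tomography, arXiv:2403.18704.

[12] T. Kato, Fractional powers of dissipative operators, J. Math. Soc. Japan 13 (1961), 246-274.

[13] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody 12 (1976), 747-756.

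[14] P. Mahale and M.T. Nair, Iterated Lavrentiev regularization for nonlinear ill-posed problems, ANZIAM J. 51 (2009), 191-217.

[15] A. McIntosh, On the comparability of $A^{1/2}$ and $A^{*1/2}$, Proc. Amer. Math. Soc. 32 (1972), 430-434.

[16] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153-175.

[17] S. Pereverzev and E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems, SIAM J. Numer. Anal. 43 (2005), 2060-2076.

[18] R. Plato, Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems, arXiv:1607.04879.

[19] A. Singh and H. Sharma, A noise-level-free parameter-choice rule for iterated Lavrentiev regularization of nonlinear potential monotone ill-posed problems, arXiv:2610.26966.

[20] U. Tautenhahn, On the method of Lavrentiev regularization for nonlinear ill-posed problems, Inverse Problems 18 (2002), 191-207.

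[21] V. Vasin and S. George, An analysis of Lavrentiev regularization method and Newton type process for nonlinear ill-posed problems, Appl. Math. Comput. 230 (2014), 406-413.
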